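\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\ox}{\overline{x}}

\title{SIS epidemics under state dependent distancing:\\
An averaging approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives short proofs of the three theorems of Wang, Gracy, Ishii and
Johansson (2021) on a discrete-time susceptible-infected-susceptible (SIS) model
with social distancing. The network is strongly connected, the subpopulations
share their infection and healing rates, the initial infection levels are below
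one half, and the sampling period obeys an explicit bound. We show that the
levels stay below one half, and that they tend to zero at or below the epidemic
threshold. Above the threshold, for row-stochastic weights, we write each update
as a convex combination of the current levels and the endemic level. This one
identity yields stability of the endemic equilibrium and geometric convergence
to it from every nonzero initial state, and hence its uniqueness. The original
requirement that each self-weight exceed one half is not needed.
\end{abstract}

\section{Introduction}

Infections that leave no immunity can persist in a population indefinitely, and
they are commonly described by the susceptible-infected-susceptible (SIS) model.
On a network, the model has a threshold: below it the infection disappears, and
above it the infection settles at an endemic equilibrium. In continuous time
this goes back to \citet{ly}. For the discrete-time model, \citet{pare} treat
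the disease-free equilibrium (DFE), while \citet{prasse} and \citet{liu} treat
the stability of the endemic one.

\citet{wang21} added a feedback under which a subpopulation with infected
fraction $x_i$ scales its contacts by $1-2x_i$. They showed that the threshold
behavior survives and that no infected fraction reaches one half. For the DFE,
they use diagonal quadratic Lyapunov functions, with one matrix lemma for the
subcritical case and another for the critical case. For the endemic equilibrium,
they first prove uniqueness and then, following \citet{liu}, study an auxiliary
system through a left Perron vector. That step needs self-weights larger than
$1/2$. The bound of one half is obtained last, by a case analysis. A
continuous-time version is given in \citep{wang22}. The same four authors return
to discrete time in \citep{wang25}; we did not have access to the full text of
that article, and our comparisons do not cover it.

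Another standard route is the theory of monotone maps \citep{hs}, which
\citet{gracy} apply to a discrete-time bivirus SIS model. In the present
setting, one would verify that the update preserves order, analyze the scalar
dynamics of uniform states, and squeeze each trajectory between two scalar
orbits. In this paper, we replace these steps by a single algebraic identity.
It remains usable for sampling periods at which the update does not preserve
order.

\medskip
\noindent\emph{Contributions:}
We prove the three theorems of \citet{wang21}, with the same numbering and under
weaker hypotheses. The only outside result used is the existence of a positive
Perron vector, and it is needed only for Theorem~\ref{thm1}. For a strongly
connected graph, initial levels in $[0,1/2)$ and a sampling period satisfying
Assumption~\ref{as3}, the results are as follows:
\begin{enumerate}[label=(\roman*)]
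\item At or below the threshold, the DFE is asymptotically stable. One
inequality covers both cases; see Theorem~\ref{thm1}.
\item Above the threshold, for row-stochastic weights, each update is a weighted
average that includes the endemic level; see Lemma~\ref{lem1}. Stability,
geometric convergence from nonzero states and uniqueness follow, with no
condition on the self-weights; see Theorem~\ref{thm2}.
\item The levels stay below one half. This is a one-line estimate that uses
neither (i) nor (ii); see Theorem~\ref{thm3}.
\end{enumerate}

Several ingredients are borrowed. Subtracting the endemic level from our
identity gives the error equation of \citet{wang21}. What we add is the
observation that its coefficients are averaging weights, so that it bounds the
states from below and the error from above at the same time. Averaging with a
fixed anchor is familiar from opinion dynamics \citep{fj}, and the resulting
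bounds are a discrete maximum principle; compare \citet{ssv}. For the
uncontrolled model, \citet[Proposition~4]{prasse} already turn a positive lower
bound on the states into a geometric rate. Weighted maxima as Lyapunov
functions are also standard \citep{ly,rantzer}.

\medskip
\noindent\emph{Outline:}
Section~\ref{sec2} recalls the model, and Section~\ref{sec3} contains the
theorems and the averaging identity. Section~\ref{sec4} works through an example,
and Section~\ref{sec5} concludes. The theorems are proved in the Appendix.

\medskip
\noindent\emph{Notation:}
We write $[n]=\{1,\dots,n\}$ and $\Omega=[0,1/2)^n$. The vectors $\zero$ and
$\one$ have all entries $0$ and $1$, respectively, and vector inequalities are
entrywise. The maximum norm is $\|\cdot\|_\infty$ and the spectral radius is
$\rho(\cdot)$.

\section{Problem Formulation}\label{sec2}

\subsection{Basic SIS model}

There are $n$ agents, each standing for a subpopulation, and $x_i(k)$ is the
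infected fraction of agent $i$ at time $k=0,1,2,\dots$. Contacts are described by
a nonnegative matrix $A=[a_{ij}]$, whose graph $\mathcal G$ has an edge from $j$
to $i$ when $a_{ij}>0$. Let $\beta>0$ be the infection rate, $\gamma>0$ the
healing rate and $h>0$ the sampling period, and put $R_0=\beta/\gamma$. Writing
$\bx$ for $\bx(k)$ and $\bx^+$ for $\bx(k+1)$, the model of \citet{pare} is
\[
x_i^+=(1-h\gamma)x_i+h\beta(1-x_i)(A\bx)_i .
\]

\subsection{Modified SIS model with distancing}

The feedback of \citet{wang21} multiplies the infection term by $1-2x_i$. The
closed loop is therefore
\begin{equation}\label{sys}
x_i^+=(1-h\gamma)x_i+h\beta\,\varphi(x_i)(A\bx)_i,
\qquad \varphi(s)=(1-2s)(1-s).
\end{equation}
Its linearization at the DFE $\bx=\zero$ has the matrix
\[
M=(1-h\gamma)I+h\beta A .
\]

\subsection{Problem statement}

The task is to show that trajectories of \eqref{sys} starting in $\Omega$ never
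leave it, and to determine their limits in terms of $\rho(M)$.

\section{Main Results}\label{sec3}

We work under the following assumptions.

\begin{assumption}\label{as1}
The graph $\mathcal G$ is strongly connected, that is, $A$ is irreducible.
\end{assumption}

\begin{assumption}\label{as2}
The initial state $\bx(0)$ lies in $\Omega$.
\end{assumption}

\begin{assumption}\label{as3}
$h\gamma<1$, and $h\beta\sum_{j=1}^n a_{ij}\le 1$ for all $i\in[n]$.
\end{assumption}

\citet{wang21} ask that the sampling period be sufficiently small.
Assumption~\ref{as3} holds for all small $h$, so it covers their setting and
makes the requirement explicit.

\begin{definition}
An equilibrium of \eqref{sys} is \emph{endemic} if it lies in $(0,1)^n$. An
equilibrium is \emph{asymptotically stable with domain of attraction}
$D\subseteq\Omega$ if it is Lyapunov stable relative to $\Omega$ and every
trajectory starting in $D$ converges to it.
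\end{definition}

\begin{theorem}\label{thm1}
Let Assumptions~\ref{as1}--\ref{as3} hold and let $\rho(M)\le1$. Then the DFE of
\eqref{sys} is asymptotically stable with domain of attraction $\Omega$.
\end{theorem}

For the case $\rho(M)>1$, the weights are normalized.

\begin{assumption}\label{as4}
$\sum_{j=1}^n a_{ij}=1$ for all $i\in[n]$.
\end{assumption}

The corresponding assumption in \citep{wang21} also requires $1/2<a_{ii}<1$.
Under Assumptions~\ref{as3} and~\ref{as4}, the matrix $M$ is nonnegative and all
its row sums equal $1+h(\beta-\gamma)$. This number is thus $\rho(M)$, and
$\rho(M)>1$ means $R_0>1$. Since $\varphi$ decreases from $1$ to $0$ on
$[0,1/2]$, the equation $\beta\varphi(\ox)=\gamma$ then has exactly one root in
$(0,1/2)$, namely
\begin{equation}\label{xbar}
\ox=\frac{3R_0-\sqrt{R_0^2+8R_0}}{4R_0}.
\end{equation}
The next lemma is the key step.

\begin{lemma}\label{lem1}
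Let Assumptions~\ref{as3} and~\ref{as4} hold and let $\rho(M)>1$. For
$\bx\in\Omega$ and $i\in[n]$,
\begin{equation}\label{avg}
x_i^+=(1-p_i-q_i)\,x_i+p_i\sum_{j=1}^n a_{ij}x_j+q_i\,\ox ,
\end{equation}
where $p_i\ge0$, $q_i\ge h\beta x_i$ and $p_i+q_i\le1$. In particular, $x_i^+$ is
a convex combination of $x_1,\dots,x_n$ and $\ox$.
\end{lemma}

\begin{proof}
Substituting $\gamma=\beta\varphi(\ox)$ in \eqref{sys} gives
\[
x_i^+-x_i=h\beta\varphi(x_i)\big((A\bx)_i-x_i\big)
+h\beta x_i\big(\varphi(x_i)-\varphi(\ox)\big).
\]
Since $\varphi(x_i)-\varphi(\ox)=(3-2x_i-2\ox)(\ox-x_i)$, this is \eqref{avg} with
\[
p_i=h\beta\varphi(x_i),\qquad q_i=h\beta x_i(3-2x_i-2\ox).
\]
As $x_i,\ox\in[0,1/2)$, we have $p_i\ge0$ and $q_i\ge h\beta x_i$. Finally,
$p_i+q_i=h\beta(1-2\ox x_i)\le h\beta\le1$.
\end{proof}

Thus the agents run a consensus iteration in which $\ox$ acts as a leader.
Averaging keeps positive levels away from zero, and this in turn keeps the
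weights $q_i$ on the leader away from zero. That is the idea behind the next
theorem.

\begin{theorem}\label{thm2}
Let Assumptions~\ref{as1}--\ref{as4} hold and let $\rho(M)>1$. Then $\ox\one$,
with $\ox$ given by \eqref{xbar}, is an endemic equilibrium of \eqref{sys}, and
it is the only nonzero equilibrium in $[0,1]^n$. It is asymptotically stable with
domain of attraction $\Omega\setminus\{\zero\}$. Moreover, if $\bx(0)\ne\zero$,
then $\mu=\min\{\ox,x_1(n-1),\dots,x_n(n-1)\}$ is positive and
\begin{equation}\label{rate}
\|\bx(k)-\ox\one\|_\infty\le(1-h\beta\mu)^{k-n+1}\,\|\bx(0)-\ox\one\|_\infty,
\qquad k\ge n-1 .
\end{equation}
\end{theorem}

The rate in \eqref{rate} depends on the initial state through $\mu$. The last
theorem concerns the transient, and it needs neither connectivity nor
normalized weights.

\begin{theorem}\label{thm3}
Let Assumptions~\ref{as2} and~\ref{as3} hold. Then the trajectory of \eqref{sys}
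satisfies $0\le x_i(k)<1/2$ for all $i\in[n]$ and all $k\ge0$.
\end{theorem}

\section{Numerical Example}\label{sec4}

The following example can be checked by hand. Take $n=2$, $a_{11}=a_{22}=0.6$,
$a_{12}=a_{21}=0.4$, $h=\beta=1$ and $\gamma=0.72$. Assumptions~\ref{as1},
\ref{as3} and~\ref{as4} hold, and $\ox=0.1$. At $\bx=(0.2,0.4)$, the identity
\eqref{avg} reads
\begin{align*}
x_1^+&=0.04\cdot0.2+0.48\cdot0.28+0.48\cdot0.1=0.1904,\\
x_2^+&=0.08\cdot0.4+0.12\cdot0.32+0.80\cdot0.1=0.1504,
\end{align*}
so the distance to $\ox\one$ falls from $0.3$ to $0.0904$. The larger state
$(0.4,0.4)$ is mapped to $(0.16,0.16)$, whose first entry is smaller than
$0.1904$. Hence the update does not preserve order on $\Omega$, although
Theorem~\ref{thm2} applies.

The strict inequality in Assumption~\ref{as3} cannot be relaxed in
Theorem~\ref{thm1}. If $n=2$, $a_{11}=a_{22}=0$, $a_{12}=a_{21}=1$ and
$h\beta=h\gamma=1$, then $\rho(M)=1$, but \eqref{sys} exchanges $(s,0)$ and
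$(0,s)$ for every $s\in(0,1/2)$.

\section{Conclusion}\label{sec5}

We have given short proofs of the three theorems of \citet{wang21} under an
explicit bound on the sampling period. For row-stochastic weights above the
threshold, the closed loop is an averaging iteration anchored at the endemic
level. This view removes the auxiliary system, the separate comparison of
equilibria and the condition on the self-weights, and it supplies a
convergence rate.

\section*{Appendix}

We begin with a lemma that is read off directly from \eqref{sys}.

\begin{lemma}\label{lem2}
Under Assumptions~\ref{as2} and~\ref{as3}, $\bx(k)\in\Omega$ for all $k$. If also
Assumption~\ref{as1} holds and $\bx(0)\ne\zero$, then $\bx(n-1)>\zero$.
\end{lemma}

\begin{proof}
For $\bx\in\Omega$ we have $0<\varphi(x_i)\le1-2x_i$ and
$0\le h\beta(A\bx)_i<1/2$. Hence
\[
0\le x_i^+<x_i+\tfrac12(1-2x_i)=\tfrac12 ,
\]
and the first claim follows by induction. By \eqref{sys}, $x_i^+>0$ whenever
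$x_i>0$ or $a_{ij}x_j>0$ for some $j$. So positivity is never lost, and it
advances along every edge in one step. Each agent can be reached from an
initially infected one along at most $n-1$ edges, which gives the second claim.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm1}}:
By the Perron--Frobenius theorem \citep[Section~8.3]{meyer}, the irreducible
nonnegative matrix $A$ has a vector $\bv>\zero$ with $A\bv=\rho(A)\bv$. Scale it
so that $\bv\ge\one$. Since $1+h(\beta\rho(A)-\gamma)$ is an eigenvalue of $M$,
we have $\beta\rho(A)\le\gamma$.

Let $m=\max_i|x_i|/v_i$, which is a norm of $\bx$. Fix $\bx\in\Omega$ and
$i\in[n]$, and put $z=mv_i$. Then $0\le x_i\le z$ and
$\beta(A\bx)_i\le\beta\rho(A)z\le\gamma z$. As $\varphi(x_i)\le1-x_i$,
\[
x_i^+\le(1-h\gamma)x_i+h\gamma(1-x_i)z\le z\max\{h\gamma,\,1-h\gamma z\}.
\]
The second inequality holds because, for fixed $z$, the middle expression is
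affine in $x_i\in[0,z]$ and so is largest at an endpoint. Divide by $v_i$ and use
$z\ge m$. By Lemma~\ref{lem2}, along the whole trajectory,
\[
m(k+1)\le m(k)\max\{h\gamma,\,1-h\gamma\,m(k)\}.
\]
Thus $m(k)$ is nonincreasing, which gives Lyapunov stability. Its limit $\ell$
satisfies $\ell\le\ell\max\{h\gamma,1-h\gamma\ell\}$. Since $0<h\gamma<1$, this
forces $\ell=0$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm2}}:
By Lemma~\ref{lem2}, the identity \eqref{avg} applies at every time.

\smallskip
\noindent\textit{Step 1: Stability and convergence.}
Subtracting $\ox$ from both sides of \eqref{avg} gives
\begin{equation}\label{contract}
|x_i^+-\ox|\le(1-q_i)\,\|\bx-\ox\one\|_\infty
\le(1-h\beta x_i)\,\|\bx-\ox\one\|_\infty .
\end{equation}
So the distance to $\ox\one$ never increases, and $\ox\one$ is a Lyapunov stable
equilibrium. Now let $\bx(0)\ne\zero$. Then $\mu>0$ by Lemma~\ref{lem2}. A convex
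combination of numbers that are at least $\mu$ is at least $\mu$, so \eqref{avg}
gives $\bx(k)\ge\mu\one$ for all $k\ge n-1$. Inserting this in \eqref{contract}
proves \eqref{rate}, and hence $\bx(k)\to\ox\one$.

\smallskip
\noindent\textit{Step 2: Uniqueness.}
A nonzero equilibrium $\bx\in[0,1]^n$ satisfies
$\gamma x_i=\beta\varphi(x_i)(A\bx)_i$. Since $\varphi\le0$ on $[1/2,1]$, no
$x_i$ lies in that interval. So $\bx\in\Omega\setminus\{\zero\}$, and Step~1
applied to this constant trajectory gives $\bx=\ox\one$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm3}}:
This is the first claim of Lemma~\ref{lem2}. \hfill$\square$

\end{document}
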